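# The price of metrizing Wasserstein spaces with an MMD: optimal distortion under translations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wasserstein distances on $\mathbb R^d$ do not depend on the choice of an origin. Modeste and Dombry showed that a maximum mean discrepancy (MMD) can metrize the Wasserstein space of order $\alpha\ge1$, but only by giving up translation invariance. We determine how much invariance has to be given up, for every $\alpha>0$ and in every dimension. Let $D_k(R)$ be the largest factor by which a translation of length at most $R$ can change the MMD between two probability measures. Among the kernels $k$ metrizing the Wasserstein space of order $\alpha$, the optimal order of growth of $D_k(R)$ is $(\log R)^{1/4}$ if $\alpha<1$, $(\log R\cdot\log\log\log R)^{1/2}$ if $\alpha=1$, and $R^{\alpha-1}$ if $\alpha>1$. The lower bounds need no structural assumption on the kernel, and the three rates are attained by explicit kernels.

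**Keywords:** Maximum Mean Discrepancy, Wasserstein distance, translation invariance, distortion, triangular truncation.

## 1 Introduction

**Background.** An MMD compares two probability measures through their means in a Hilbert feature space. To serve as a substitute for the Wasserstein distance $W_\alpha$, it should have the same convergent sequences. It should also be unchanged when both measures are shifted by the same vector, since the origin of a data set is usually a convention.

Modeste and Dombry (2024) found that these requirements conflict. They classified the continuous translation invariant MMDs and showed that none metrizes $W_\alpha$ for $\alpha\ge1$ (their Proposition 12 and the comment following it). They then obtained metrization by adding absolute moments about a fixed origin (their Theorem 14). This leaves a quantitative question: *how nearly translation invariant can an MMD be if it metrizes $W_\alpha$?* For instance, can the effect of the origin be limited to a constant factor? We show that it cannot, and we find the optimal growth of the factor.

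**Related works.** For bounded kernels the relevant topology is that of weak convergence. There the conflict does not arise, as the Gaussian kernel shows (Simon-Gabriel et al., 2023). For $\alpha<1$, the energy kernel of order $\alpha$ gives an invariant MMD that controls $W_\beta$ for all $\beta<\alpha$ (Modeste and Dombry, 2024, Theorem 13). Rosenzweig et al. (2026, Example A.5) proved that it does not control $W_\alpha$, as Modeste and Dombry had conjectured. Kanagawa et al. (2022) built kernel Stein discrepancies that characterize $W_\alpha$-convergence to a fixed target, for each $\alpha>0$. Hölder comparisons between MMDs and Wasserstein distances on restricted classes of measures are given by Vayer and Gribonval (2023) and Letrouit and Mérigot (2026). To our knowledge, the loss of invariance has not been quantified before.

The proofs use several classical ideas. Averaging a Hilbert norm over translations is the device of Sz.-Nagy (1947), which we apply on a finite window. The triple logarithm comes from the triangular truncation of matrices (Kwapień and Pełczyński, 1970), and it is matched using the dyadic decomposition of Rademacher (1922) and Menchoff (1923). The kernels for $\alpha>1$ are built on the generalized covariances of Matheron (1973).

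**Main contributions.**

- We determine the optimal growth of the translation distortion of an MMD metrizing $W_\alpha$, for all $\alpha>0$ and $d\ge1$ (Theorem 5).
- In particular, no such MMD is within constant factors of a translation invariant distance (Corollary 6).
- We construct rotation invariant MMDs with the optimal distortion (Propositions 8, 10 and 12). By contrast, the modified Gaussian kernel of Modeste and Dombry has infinite distortion under arbitrarily small translations (Proposition 4).

**Structure of the paper.** Section 2 gives two elementary facts on metrization and defines the distortion. Section 3 states the main theorem, the lower bounds and the three constructions. Section 4 concludes, and Section 5 contains all the proofs.

**Notation.** The Euclidean norm is $|\cdot|$. We write $\mathcal P$ for the probability measures on $\mathbb R^d$ and $\mathcal P^\alpha$ for those with a finite moment of order $\alpha$. The space $\mathcal M_0^\alpha$ consists of the finite signed measures with total mass zero and a finite absolute moment of order $\alpha$. Its elements are the multiples of differences of elements of $\mathcal P^\alpha$. The image of $\sigma$ under $x\mapsto x+h$ is $T_h\sigma$, and $\hat\sigma(\xi)=\int e^{ix\cdot\xi}\sigma(dx)$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $d$, $\alpha$ and the kernel, and $a\asymp b$ if $a\lesssim b\lesssim a$.

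## 2 Translation distortion of a Maximum Mean Discrepancy

### 2.1 Preliminary: metrizing a Wasserstein space

A kernel is a measurable, symmetric, positive semi-definite function $k$ on $\mathbb R^d\times\mathbb R^d$. Let $\mathcal M_k$ be the space of finite signed measures that integrate $\sqrt{k(x,x)}$. On this space, set

$$\langle\sigma,\sigma'\rangle_k=\iint k(x,y)\,\sigma(dx)\sigma'(dy),\qquad \|\sigma\|_k^2=\langle\sigma,\sigma\rangle_k,\qquad d_k(\mu,\nu)=\|\mu-\nu\|_k .$$

If $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$ for a continuous map $\Phi$ into a real Hilbert space, then $\|\sigma\|_k=\|\int\Phi\,d\sigma\|$. We write $\|\cdot\|_G$ for the norm given by the Gaussian kernel $e^{-|x-y|^2/2}$. Its MMD metrizes weak convergence on $\mathcal P$ (Simon-Gabriel et al., 2023, Theorem 7).

In $\mathcal P^\alpha$, the convergence $W_\alpha(\mu_n,\mu)\to0$ is equivalent to weak convergence together with uniform integrability of $|x|^\alpha$ (Villani, 2003, Theorem 7.12). Following Modeste and Dombry (2024, Definition 10), we say that $d_k$ *metrizes* $W_\alpha$ if $\mathcal P\cap\mathcal M_k=\mathcal P^\alpha$ and, in this set, $d_k(\mu_n,\mu)\to0$ exactly when $W_\alpha(\mu_n,\mu)\to0$. We need one necessary and one sufficient condition.

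**Lemma 1.** *If $d_k$ metrizes $W_\alpha$, then $1+\|\mu-\delta_0\|_k\asymp1+\int|x|^\alpha\,d\mu$ for $\mu\in\mathcal P^\alpha$.*

**Lemma 2.** *Let $k$ have a continuous feature map $\Phi$ with $\|\Phi(x)\|\lesssim1+|x|^\alpha$. Let $f\ge0$ be continuous with $1+f(x)\asymp1+|x|^\alpha$. If*

$$\|\sigma\|_G+\Big|\int f\,d\sigma\Big|\lesssim\|\sigma\|_k,\qquad\sigma\in\mathcal M_0^\alpha,$$

*then $d_k$ metrizes $W_\alpha$.*

### 2.2 The distortion function

**Definition 3.** *Assume that $d_k$ metrizes $W_\alpha$. Its translation distortion is*

$$D_k(R)=\sup_{|h|\le R}\ \sup_{\mu\ne\nu\in\mathcal P^\alpha}\frac{d_k(T_h\mu,T_h\nu)}{d_k(\mu,\nu)}\in[1,\infty],\qquad R>0 .$$

The function $D_k$ is nondecreasing, and translation invariance would mean $D_k\equiv1$. Since $T_{-h}$ inverts $T_h$, a finite value of $D_k(R)$ gives

$$D_k(R)^{-1}\|\sigma\|_k\le\|T_h\sigma\|_k\le D_k(R)\|\sigma\|_k,\qquad\sigma\in\mathcal M_0^\alpha,\ |h|\le R. \tag{1}$$

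Metrization alone does not make $D_k$ finite. The following kernel is Example 6 of Modeste and Dombry (2024).

**Proposition 4.** *Let $\alpha\ge1$ and $k(x,y)=e^{-|x-y|^2/2}+\sum_{i=1}^d|x_i|^\alpha|y_i|^\alpha$. Then $D_k(R)=\infty$ for every $R>0$.*

## 3 Optimal distortion of the MMDs metrizing a Wasserstein space

### 3.1 Main result

For large $R$, define

$$\rho_\alpha(R)=\begin{cases}(\log R)^{1/4}&\text{if }0<\alpha<1,\\ (\log R\cdot\log\log\log R)^{1/2}&\text{if }\alpha=1,\\ R^{\alpha-1}&\text{if }\alpha>1.\end{cases}$$

**Theorem 5.** *Let $d\ge1$ and $\alpha>0$. As $R\to\infty$:*

*i) there is a continuous kernel whose MMD is rotation invariant, metrizes $W_\alpha$, and satisfies $D_k(R)=O(\rho_\alpha(R))$;*

*ii) there is no kernel whose MMD metrizes $W_\alpha$ and satisfies $D_k(R)=o(\rho_\alpha(R))$.*

A distance that is within constant factors of an invariant one has bounded distortion. This gives the following consequence.

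**Corollary 6.** *Let $\alpha>0$. If $d_k$ metrizes $W_\alpha$, then $d_k$ is not bi-Lipschitz equivalent to any translation invariant distance on $\mathcal P^\alpha$.*

Theorem 5 is the combination of Theorem 7 with Propositions 8, 10 and 12 below.

### 3.2 Lower bounds

**Theorem 7.** *Assume that $d_k$ metrizes $W_\alpha$.*

*i) If $\alpha\neq1$, then $D_k(R)\gtrsim\rho_\alpha(R)$ for all large $R$.*

*ii) If $\alpha=1$, then $D_k(R)\gtrsim(\log R)^{1/2}$ for all large $R$, and $\limsup_{R\to\infty}D_k(R)/\rho_1(R)>0$.*

Remark 11 shows that the upper limit in ii) cannot be replaced by a lower limit.

The exponent $1/4$ can be explained as follows. Perturb $\delta_0$ by placing one unit of $\alpha$-moment on each of $m\asymp\log R$ dyadic scales. By Lemma 1, each perturbation has norm $O(1)$ and their sum has norm of order $m$. After a random translation of length at most $R$, the sum has norm at least of order $m/D$, where $D=D_k(R)$. On the other hand, the random translation makes the scales almost orthogonal, so this norm is at most of order $D\sqrt m$. Hence $D^4\gtrsim m$.

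### 3.3 An optimal kernel for $\alpha<1$

For $\alpha\le1$ we use Gaussian embeddings at all dyadic scales. In $L^2=L^2(\mathbb R^d,dz)$, let $g(z)=(2/\pi)^{d/4}e^{-|z|^2}$ and $U_vF(z)=F(z-v)$, so that $\langle U_ug,U_vg\rangle=e^{-|u-v|^2/2}$. For $\sigma\in\mathcal M_0^\alpha$ and $j\ge0$, put

$$V_j\sigma=2^{j\alpha}\int U_{x/2^j}\,g\ \sigma(dx),\qquad A_j\sigma=-\langle V_j\sigma,g\rangle=2^{j\alpha}\int\big(1-e^{-|x|^2/2^{2j+1}}\big)\sigma(dx).$$

Then $\|V_0\sigma\|_2=\|\sigma\|_G$ and

$$V_jT_h\sigma=U_{h/2^j}V_j\sigma. \tag{2}$$

The sum $\sum_jA_j\sigma$ is a smooth substitute for the moment of order $\alpha$.

Now let $\alpha<1$. With the weights $\omega_j(z)=\min\{(j+1)^{1/4},(1+|z|)^{\alpha/2}\}$, define

$$\|\sigma\|_k^2=\sum_{j\ge0}\|\omega_jV_j\sigma\|_2^2+\sum_{n\ge0}\Big(\sum_{n^2\le j<(n+1)^2}A_j\sigma\Big)^2+\Big(\sum_{j\ge0}A_j\sigma\Big)^2. \tag{3}$$

Here and below, the right-hand side is a sum of squared norms of linear features of $\sigma$. The feature map $\Phi(x)$ lists their values at $\delta_x-\delta_0$, and $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$.

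**Proposition 8.** *For $0<\alpha<1$, Equation (3) defines a continuous kernel. Its MMD is rotation invariant, metrizes $W_\alpha$, and satisfies $D_k(R)=O((\log R)^{1/4})$.*

The last term of (3) adds up $m$ scales coherently, which by itself would cost a factor $\sqrt m$ under translation. The weights and the blocks each split this cost into two factors $m^{1/4}$.

### 3.4 An optimal kernel for $\alpha=1$

When $\alpha=1$ and $x\neq0$, the norm of $V_j(\delta_x-\delta_0)$ does not tend to zero as $j\to\infty$. Its linear part must therefore be treated separately. The functions $g_i=-\partial_ig$, $1\le i\le d$, are orthonormal and orthogonal to $g$. Let $\Pi$ be the orthogonal projection onto their span. The coordinates of $\Pi V_j\sigma$ form the vector

$$M_j\sigma=\big(\langle V_j\sigma,g_i\rangle\big)_{1\le i\le d}=\int x\,e^{-|x|^2/2^{2j+1}}\,\sigma(dx).$$

For a sequence $M=(M_j)_{j\ge0}$ in $\mathbb R^d$, put $M_{-1}=0$ and $\|M\|_{BV}=\sum_{j\ge0}|M_j-M_{j-1}|$. Let $\ell_j=\log\log(j+16)\ge1$.

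**Lemma 9.** *There is a rotation invariant Hilbertian norm $N$ on the sequences of bounded variation such that*

$$\sum_{j\ge0}|M_j-M_{j-1}|^2\le N(M)^2\le3\|M\|_{BV}^2, \tag{4}$$

$$\sum_{j<m}\frac{|M_j|^2}{\ell_j}\lesssim m\,\ell_m\,N(M)^2,\qquad m\ge1. \tag{5}$$

The norm $N$ is given explicitly in Equation (15). Define

$$\|\sigma\|_k^2=\sum_{j\ge0}\frac{\|(I-\Pi)V_j\sigma\|_2^2}{\ell_j}+N\big((M_j\sigma)_{j\ge0}\big)^2+\Big(\sum_{j\ge0}A_j\sigma\Big)^2. \tag{6}$$

**Proposition 10.** *Equation (6) defines a continuous kernel. Its MMD is rotation invariant, metrizes $W_1$, and satisfies $D_k(R)=O(\rho_1(R))$.*

**Remark 11.** A variant of (6) metrizes $W_1$ and has $\liminf_{R\to\infty}D_k(R)/\rho_1(R)=0$; see Section 5.2.3. Thus $\rho_1$ can be beaten along a sparse sequence of radii, but not at all large radii.

### 3.5 An optimal kernel for $\alpha>1$

Let $n=\lceil\alpha\rceil-1\ge1$, fix $\beta\in(n,\alpha)$, and put $r_n(t)=e^{it}-\sum_{l=0}^n(it)^l/l!$. Define

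$$\|\sigma\|_k^2=\|\sigma\|_G^2+\sum_{l=1}^n\Big|\int x^{\otimes l}d\sigma\Big|^2+\int_{\mathbb R^d}\Big|\int r_n(x\cdot\xi)\,\sigma(dx)\Big|^2\frac{d\xi}{|\xi|^{d+2\beta}}+\Big(\int|x|^\alpha d\sigma\Big)^2. \tag{7}$$

**Proposition 12.** *For $\alpha>1$, Equation (7) defines a continuous kernel. Its MMD is rotation invariant, metrizes $W_\alpha$, and satisfies $D_k(R)=O(R^{\alpha-1})$.*

The two middle terms control the test functions $|x+h|^\alpha-|x|^\alpha$. The kernel of Proposition 4 has no such terms.

## 4 Conclusion

**Summary.** Every MMD metrizing a Wasserstein space depends on the origin by an unbounded factor. The optimal growth of this factor is a fourth root of a logarithm for $\alpha<1$ and a power for $\alpha>1$, with a distinct intermediate rate at $\alpha=1$. The rates are the same in every dimension.

**Potential applications.** With the kernels (3), (6) and (7), two analysts whose origins are at distance $R$ obtain discrepancies within a factor $O(\rho_\alpha(R))$ of each other. This holds for all pairs of distributions, empirical ones included. We have not tracked the dependence of the constants on $d$, nor studied the numerical evaluation of the kernels. Both would matter for their use in testing or generative modelling.

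## 5 Proofs

### 5.1 Proofs related to Section 2

**Proof of Lemma 1.** Put $p(\mu)=\|\mu-\delta_0\|_k$ and $q(\mu)=\int|x|^\alpha d\mu$. By assumption, $p(\mu_n)\to0$ if and only if $q(\mu_n)\to0$. Hence there is $\varepsilon>0$ such that $p\le\varepsilon$ implies $q\le1$, and $q\le\varepsilon$ implies $p\le1$. Replacing $\mu$ by $(1-t)\delta_0+t\mu$, with $0<t\le1$, multiplies both $p$ and $q$ by $t$. Therefore $q\le\max(1,p/\varepsilon)$ and $p\le\max(1,q/\varepsilon)$. ∎

**Proof of Lemma 2.** Taking $\sigma=\delta_x-\delta_0$ gives $1+\|\Phi(x)\|\asymp1+|x|^\alpha$, so $\mathcal P\cap\mathcal M_k=\mathcal P^\alpha$.

Suppose that $W_\alpha(\mu_n,\mu)\to0$. Choose random variables $X_n\sim\mu_n$ and $X\sim\mu$ with $X_n\to X$ almost surely. The variables $\|\Phi(X_n)-\Phi(X)\|$ are uniformly integrable and tend to zero. Their expectations bound $d_k(\mu_n,\mu)$, which therefore tends to zero.

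Conversely, suppose that $d_k(\mu_n,\mu)\to0$. Then $\mu_n\to\mu$ weakly and $\int f\,d\mu_n\to\int f\,d\mu$. Since $f$ is continuous and nonnegative, it is uniformly integrable along the sequence, and so is $|x|^\alpha$. ∎

**Proof of Proposition 4.** Suppose that $D_k(R)<\infty$, and let $e_1$ be the first basis vector. The linear form

$$\sigma\mapsto\int|x_1+R|^\alpha d\sigma=\int|x_1|^\alpha\,d(T_{Re_1}\sigma)$$

is then bounded for $\|\cdot\|_k$ on $\mathcal M_0^\alpha$. By the Riesz theorem, it is integration against $f+\sum_ic_i|x_i|^\alpha$, with $f$ in the reproducing kernel Hilbert space of the Gaussian kernel. Such an $f$ is bounded and $C^\infty$. Taking $\sigma=\delta_{te_1}-\delta_0$ shows that $t\mapsto|t+R|^\alpha-c_1|t|^\alpha$ is bounded and $C^\infty$.

If $\alpha$ is not an even integer, smoothness fails at $t=-R$. If $\alpha$ is an even integer, this function is a polynomial containing the term $\alpha Rt^{\alpha-1}$, so it is unbounded. ∎

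### 5.2 Proofs related to Section 3

#### 5.2.1 Proof of Theorem 7

We identify $\mathbb Z$ with the integer points of the first coordinate axis and use only finitely supported measures on $\mathbb Z$. Put $\eta=\delta_1-\delta_0$.

**The case $\alpha>1$.** For large integers $n$, Lemma 1 gives

$$n^\alpha\lesssim\|\delta_n-\delta_0\|_k\le\sum_{h=0}^{n-1}\|T_h\eta\|_k\le nD_k(n)\|\eta\|_k .$$

The claim follows because $D_k$ is nondecreasing.

**Averaging.** From now on $\alpha\le1$. To a finitely supported real sequence $s$ on $\mathbb Z$, associate the measure $[s]=\sum_ns_nT_n\eta$. Every finitely supported measure $\sigma$ of mass zero equals $[s]$ for exactly one $s$. With $\hat s(\theta)=\sum_ns_ne^{in\theta}$, we have

$$\hat\sigma(\theta)=(e^{i\theta}-1)\hat s(\theta),\qquad\sum_ns_n=\int x\,d\sigma,\qquad\|s\|_1\le\sum_n|n|\,|\sigma(\{n\})|.$$

We write $\|s\|=\|[s]\|_k$ and transfer the inner product and the operators $T_h$ to sequences in the same way. The triangle inequality gives

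$$\|s\|\lesssim D_k(r)\|s\|_1\qquad\text{if }\operatorname{supp}s\subset[-r,r]. \tag{8}$$

Let $m$ be a large integer, and set

$$L=2\cdot16^m,\qquad R=2^{10m},\qquad D_m=D_k(2R).$$

We first aim at the bounds $D_m\gtrsim m^{1/4}$ for $\alpha<1$ and $D_m\gtrsim m^{1/2}$ for $\alpha=1$. By monotonicity, they give the bounds claimed for all large radii. They are trivial if $D_m>m$, so **we assume that $D_m\le m$**.

Define the averaged inner product

$$B(s,s')=\frac1R\sum_{h=0}^{R-1}\langle T_hs,T_hs'\rangle.$$

By (1), for every finitely supported $s$,

$$D_m^{-2}\|s\|^2\le B(s,s)\le D_m^2\|s\|^2. \tag{9}$$

**Lemma 13.** *There is a nonnegative measure $\lambda$ on $[-\pi,\pi]$, of total mass $\lesssim D_m^2$, such that for all $s,s'$ supported in $[-L,L]$,*

$$\Big|B(s,s')-\int\hat s\,\overline{\hat s'}\,d\lambda\Big|\lesssim m^22^{-6m}\|s\|_1\|s'\|_1 .$$

**Proof.** Let $X_n=T_n\eta$ for $0\le n<R$, and $X_n=0$ otherwise. The sequence $\kappa(n)=R^{-1}\sum_{h\in\mathbb Z}\langle X_{h+n},X_h\rangle_k$ is real and even. It is positive definite because

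$$\sum_{n,n'}s_ns_{n'}\kappa(n-n')=\frac1R\sum_{h\in\mathbb Z}\Big\|\sum_ns_nX_{h+n}\Big\|_k^2 .$$

By Herglotz's theorem, $\kappa(n)=\int e^{in\theta}\lambda(d\theta)$ for a nonnegative measure $\lambda$ of mass $\kappa(0)\lesssim D_m^2$.

Let $|n|,|n'|\le L$. The coefficient of $s_ns'_{n'}$ in $\int\hat s\,\overline{\hat s'}d\lambda$ is $\kappa(n-n')$. This is the sum of $R^{-1}\langle T_{h+n}\eta,T_{h+n'}\eta\rangle_k$ over those $h$ for which $h+n$ and $h+n'$ lie in $[0,R)$. The coefficient in $B(s,s')$ is the same sum taken over $0\le h<R$. The two ranges differ in at most $2L$ indices, and each of the corresponding terms is $O(D_m^2/R)$. Finally, $LD_m^2/R\lesssim m^22^{-6m}$. ∎

**A measure spread over $m$ scales.** Let $F_j$ be the law of a sum of $4^j$ independent steps with distribution $\frac14\delta_{-1}+\frac12\delta_0+\frac14\delta_1$. It is symmetric and supported in $[-4^j,4^j]$. For fixed $b\in(0,1]$, its absolute moment of order $b$ is $\asymp2^{jb}$, by Jensen's inequality and the central limit theorem. With $\vartheta=|\sin(\theta/2)|$,

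$$1-\hat F_j(\theta)=1-(1-\vartheta^2)^{4^j}\asymp\min(1,4^j\vartheta^2).$$

Define the sequences $u_j$ and $u$ by

$$[u_j]=2^{-j\alpha}(F_j-\delta_0),\qquad u=\sum_{m\le j<2m}u_j .$$

Sums and maxima over $j$ in this subsection refer to the range $m\le j<2m$. All these sequences are supported in $[-L/2,L/2]$, and $\|u_j\|_1\lesssim2^{j(1-\alpha)}$. Thus $\sum_j\|u_j\|_1\lesssim4^m$, and the error in Lemma 13 is $O(m^24^{-m})$ for the pairs $(u,u)$ and $(u_j,u_j)$.

Lemma 1 gives $\|u_j\|\lesssim1$. For large $m$, the measure $\delta_0+[u]$ is a probability measure whose moment of order $\alpha$ is $\asymp m$. So Lemma 1 also gives $\|u\|\gtrsim m$. By (9) and Lemma 13,

$$q:=\int|\hat u|^2d\lambda\ \gtrsim\ \frac{m^2}{D_m^2}\ \ge1 . \tag{10}$$

Moreover,

$$\vartheta\,|\hat u_j(\theta)|\asymp t_j:=\min\big(2^{-j\alpha},\,2^{j(2-\alpha)}\vartheta^2\big).$$

The sequence $(t_j)$ is the minimum of a decreasing and an increasing geometric sequence, so $\sum_jt_j\lesssim\max_jt_j$. It follows that

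$$|\hat u(\theta)|\lesssim\max_j|\hat u_j(\theta)| \tag{11}$$

for $\theta\ne0$, and at $\theta=0$ by continuity.

**The case $\alpha<1$.** By (11), Lemma 13 and (9),

$$q\lesssim\sum_j\int|\hat u_j|^2d\lambda\lesssim\sum_j\big(B(u_j,u_j)+1\big)\lesssim mD_m^2 .$$

Comparing with (10) yields $D_m^4\gtrsim m$. This completes the proof of i).

**The case $\alpha=1$, first bound.** Now $t_j\le\min(2^{-m},\vartheta)$, so (11) gives

$$|\hat u(\theta)|\lesssim\min(1,2^{-m}/\vartheta). \tag{12}$$

Hence $q\lesssim\lambda([-\pi,\pi])\lesssim D_m^2$, and (10) yields $D_m^2\gtrsim m$.

**The case $\alpha=1$, the triple logarithm.** Suppose, for a contradiction, that $D_k(r)=o(\rho_1(r))$. Then $D_m\le m$ for all large $m$, so the estimates above apply. Also,

$$D_k(r)\lesssim\log r\quad(r\ge2),\qquad D_m^2/m=o(\log\log m).$$

Let $a_n=n^{-1}\mathbf 1_{[0,n)}$. Then $[a_n]=(\delta_n-\delta_0)/n$, and $\|a_n\|\lesssim1$ by Lemma 1. We construct a linear form of small norm that separates the $a_n$ with small $n$ from those with large $n$.

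Let $w$ be the convolution of $u$ with its reflection, so that $\hat w=|\hat u|^2$. It is supported in $[-L,L]$, and $\|w\|_1\le\|u\|_1^2\lesssim m^2$. We also have $\sum_nw_n=0$, because $[u]$ has mean zero. Put

$$\psi_m(s)=B(s,w)/q .$$

By Lemma 13, (12) and (10), we have $B(w,w)\lesssim\int|\hat u|^4d\lambda+1\lesssim q$. The Cauchy–Schwarz inequality, (9) and (10) then give, for all finitely supported $s$,

$$|\psi_m(s)|\lesssim\frac{D_m}{\sqrt q}\|s\|\lesssim\frac{D_m^2}{m}\|s\|. \tag{13}$$

We claim that

$$\psi_m(a_n)=\begin{cases}1+O(2^{-m/4})&\text{if }n\le2^{m/2},\\ O(2^{-m/4})&\text{if }n\ge2^{20m}.\end{cases} \tag{14}$$

First let $n\le2^{m/2}$. We have $|\hat a_n-1|\le2n\vartheta$, and $\vartheta|\hat u|^2\lesssim2^{-m}$ by (12). Lemma 13 gives

$$|B(a_n,w)-q|\lesssim n2^{-m}m^2+m^42^{-6m}\lesssim2^{-m/4}.$$

Since $q\gtrsim1$, the first line of (14) follows.

Next let $n\ge2^{20m}=R^2$, and write

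$$B(a_n,w)=\langle a_n,\bar w\rangle+\frac1R\sum_{h=0}^{R-1}\langle T_ha_n-a_n,T_hw\rangle,\qquad\bar w=\frac1R\sum_{h=0}^{R-1}T_hw .$$

Because $w$ sums to zero, $\bar w=\sum_lw_l(T_la_R-a_R)$. Thus $\|\bar w\|_1\le2L\|w\|_1/R$, and (8) gives $\|\bar w\|\lesssim m^32^{-6m}$. For $0\le h<R$, Equation (8) also gives $\|T_hw\|\lesssim m^3$. Finally,

$$[T_ha_n-a_n]=\frac{T_n(\delta_h-\delta_0)-(\delta_h-\delta_0)}{n},$$

so Lemma 1 gives $\|T_ha_n-a_n\|\lesssim RD_k(n)/n\lesssim R(\log n)/n\lesssim m2^{-10m}$. These three estimates prove the second line of (14).

Now take $m_p=40^p$ and $n_p=2^{m_p/2}$ for $P<p\le2P$, where $P$ is large. In the Hilbert completion of the space of sequences, represent $\psi_{m_p}$ by a vector $f_p$. By (13) and (14),

$$\max_p\|f_p\|=o(\log P),\qquad\langle f_p,a_{n_{p'}}\rangle=\mathbf 1_{\{p'\le p\}}+O(2^{-P}).$$

The matrix with entries $(p-p'+\frac12)^{-1}$ has operator norm at most $\pi$. This is Hilbert's inequality: the numbers $(l+\frac12)^{-1}$, $l\in\mathbb Z$, are the Fourier coefficients of a function of modulus $\pi$. Applying it coordinatewise in an orthonormal basis, we obtain

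$$P\log P\lesssim\sum_{P<p,p'\le2P}\frac{\langle f_p,a_{n_{p'}}\rangle}{p-p'+\frac12}\le\pi\Big(\sum_p\|f_p\|^2\Big)^{1/2}\Big(\sum_{p'}\|a_{n_{p'}}\|^2\Big)^{1/2}=o(P\log P).$$

This contradiction proves ii). ∎

#### 5.2.2 Proof of Proposition 8

We begin with two observations, which are also used for $\alpha=1$.

First, if $0\le a<\alpha<b$, splitting the sum at $2^j=|x|$ gives

$$\sum_{j\ge0}2^{j\alpha}\min\{(|x|/2^j)^a,(|x|/2^j)^b\}\lesssim|x|^\alpha,$$

and the series converges locally uniformly in $x$. We call this the *scale estimate*. With $a=0$ and $b=2$, it shows that

$$f_\alpha(x)=\sum_{j\ge0}2^{j\alpha}\big(1-e^{-|x|^2/2^{2j+1}}\big)$$

is continuous and $\lesssim|x|^\alpha$. For $|x|\ge1$, the term with $2^j\le|x|<2^{j+1}$ is $\gtrsim|x|^\alpha$. So $f_\alpha$ is admissible in Lemma 2. Moreover, $(A_j\sigma)_j$ is summable, with sum $\int f_\alpha\,d\sigma$.

Second, given $h\in\mathbb R^d$, let $m$ be the least nonnegative integer with $|h|\le2^m$, and put $v_j=h/2^j$. Then

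$$|v_j|>2^{m-j-1}\quad(0\le j<m),\qquad|v_j|\le2^{m-j}\quad(j\ge m).$$

**Metrization.** For a summable real sequence $A$, set

$$N_0(A)^2=\sum_{n\ge0}\Big(\sum_{n^2\le j<(n+1)^2}A_j\Big)^2+\Big(\sum_jA_j\Big)^2\le2\|A\|_1^2 .$$

The map $x\mapsto(A_j(\delta_x-\delta_0))_j$ is continuous into $\ell^1$, with norm $f_\alpha(x)$. Since $\omega_j(z)\le(1+|z|)^{\alpha/2}$ and $g$ is a Schwartz function,

$$\|\omega_j(U_ug-g)\|_2\lesssim\min(|u|,|u|^{\alpha/2}).$$

The scale estimate with $a=\alpha/2$ and $b=1$ now shows that the feature map is continuous, with $\|\Phi(x)\|\lesssim|x|^\alpha$. As $\omega_j\ge1$, the norm (3) dominates $\|\sigma\|_G$. It also dominates $|\int f_\alpha d\sigma|$, so Lemma 2 applies. Rotation invariance holds because $g$ and the $\omega_j$ are radial.

**Distortion.** Let $\|\sigma\|_k=1$. Write $E_j=\|\omega_jV_j\sigma\|_2$, $A_j=A_j\sigma$ and $A_j'=A_jT_h\sigma$. Then

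$$\sum_jE_j^2\le1,\qquad N_0(A)\le1,\qquad|A_j|\le E_j .$$

It suffices to prove $\|T_h\sigma\|_k\lesssim(m+1)^{1/4}$.

The ratio $\omega_j(z+v_j)/\omega_j(z)$ is at most $m^{1/4}$ for $j<m$. For $j\ge m$, it is at most $(1+|v_j|)^{\alpha/2}\le2$. By (2),

$$\Big(\sum_j\|\omega_jV_jT_h\sigma\|_2^2\Big)^{1/2}\lesssim(m+1)^{1/4}.$$

To bound $N_0(A')$, decompose

$$A'=A+(A'-A)\mathbf 1_{\{j\ge m\}}+A'\mathbf 1_{\{j<m\}}-A\mathbf 1_{\{j<m\}},$$

and note that $A'_j=-\langle V_j\sigma,U_{-v_j}g\rangle$ by (2). We treat the last three terms in turn.

- For $j\ge m$, we have $|A'_j-A_j|\le E_j\|U_{-v_j}g-g\|_2\lesssim2^{m-j}$. The $\ell^1$ norm of this term is therefore $O(1)$.

- For $j<m$, use $\omega_j(z)^{-1}\le(j+1)^{-1/4}+(1+|z|)^{-\alpha/2}$ and $1+|v_j|\le(1+|z|)(1+|z+v_j|)$. They give
$$|A_j'|\le E_j\|\omega_j^{-1}U_{-v_j}g\|_2\lesssim E_j\big((j+1)^{-1/4}+2^{-\alpha(m-j)/2}\big).$$
By Cauchy–Schwarz, $\sum_{j<m}|A'_j|\lesssim m^{1/4}$.

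- Let $n_0=\lfloor\sqrt m\rfloor$. The range $j<m$ consists of $n_0$ complete blocks and at most $2n_0$ further indices. The sums of $A$ over the complete blocks have $\ell^2$ norm at most $1$, hence $\ell^1$ norm at most $\sqrt{n_0}$. The sum over the further indices is at most $\sqrt{2n_0}$ in modulus, because $|A_j|\le E_j$. Thus $N_0(A\mathbf 1_{\{j<m\}})\lesssim m^{1/4}$.

Together these give $N_0(A')\lesssim(m+1)^{1/4}$. ∎

#### 5.2.3 Proofs of Subsection 3.4

**Proof of Lemma 9.** Put $y_j=M_j-M_{j-1}$. For $p\ge1$, let $J_p=\{j:2^{p-1}\le j+1<2^p\}$, a set of $2^{p-1}$ indices. Define

$$Y_p=\sum_{j\in J_p}y_j,\qquad Z_j=\sum_{i\in J_p,\ i\le j}y_i\quad(j\in J_p).$$

For $t\ge0$, let $\mathcal D_t$ be the family of dyadic intervals of integers contained in $[2^t,2^{t+1})$. Each integer in this range belongs to $t+1$ of them. Set

$$N(M)^2=\sum_{j\ge0}|y_j|^2+\sum_{p\ge1}2^{1-p}\sum_{j\in J_p}|Z_j|^2+\sum_{t\ge0}\frac1{t+1}\sum_{I\in\mathcal D_t}\Big|\sum_{p\in I}Y_p\Big|^2. \tag{15}$$

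The first inequality in (4) is clear. If only one $y_j$ is nonzero, each of the three terms of (15) is at most $|y_j|^2$. The triangle inequality then gives the second inequality in (4).

Let $j\in J_p$ and $2^t\le p<2^{t+1}$. Then $M_j=Z_j+\sum_{p'<p}Y_{p'}$. The range $1\le p'<p$ is the disjoint union of the $t$ intervals $[2^s,2^{s+1})$, $s<t$, and at most $t$ members of $\mathcal D_t$. By Cauchy–Schwarz,

$$\Big|\sum_{p'<p}Y_{p'}\Big|^2\le2t(t+1)N(M)^2\lesssim\ell_j^2N(M)^2,$$

where we used $t\le\log_2(1+\log_2(j+1))$. Hence $|M_j|^2/\ell_j\lesssim|Z_j|^2+\ell_jN(M)^2$. Every $J_p$ that meets $[0,m)$ satisfies $2^{p-1}\le m$, so $\sum_{j<m}|Z_j|^2\le mN(M)^2$. Summing over $j<m$ proves (5). ∎

**Proof of Proposition 10.** *Metrization.* Taylor's formula in $L^2$ gives $\|(I-\Pi)(U_ug-g)\|_2\lesssim\min(1,|u|^2)$. By the scale estimate, the features in the first term of (6) are continuous in $x$ and have total norm $\lesssim|x|$.

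The sequence $M_j(\delta_x-\delta_0)=xe^{-|x|^2/2^{2j+1}}$ has $BV$ norm $|x|$. For $j\ge1$ its increments are $O(|x|^34^{-j})$, so it depends continuously on $x$ in the $BV$ norm. By (4) and the properties of $f_1$, the whole feature map is continuous, with $\|\Phi(x)\|\lesssim|x|$. Moreover,

$$\|\sigma\|_G^2=\|(I-\Pi)V_0\sigma\|_2^2+|M_0\sigma|^2\lesssim\|\sigma\|_k^2,$$

so Lemma 2 applies with $f=f_1$. Each term of (6) is rotation invariant.

*Distortion.* Let $\|\sigma\|_k=1$, and take $m$ and $v_j$ as in Section 5.2.2. Write $E_j=\|(I-\Pi)V_j\sigma\|_2$, $M_j=M_j\sigma$ and $A_j=A_j\sigma$. Primes denote the same quantities for $T_h\sigma$. With $\Gamma=(m+1)\ell_m$, it suffices to prove $\|T_h\sigma\|_k^2\lesssim\Gamma$.

We have $\sum_jE_j^2/\ell_j\le1$ and $N(M)\le1$. Cauchy–Schwarz and (5) give

$$m+1\le\Gamma,\qquad\sum_{j<m}E_j\le\sqrt\Gamma,\qquad\sum_{j<m}\frac{|M_j|^2}{\ell_j}\lesssim\Gamma . \tag{16}$$

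From (4) and $E_j\le\sqrt{\ell_j}$ we also get

$$|M_j|\le\sqrt{j+1},\qquad\|V_j\sigma\|_2\lesssim\sqrt{j+1},\qquad\|M\mathbf 1_{\{j<m\}}\|_{BV}\le2\sqrt m. \tag{17}$$

Consider the first term of (6). By (2),

$$E'_j\le E_j+\|(I-\Pi)(U_{v_j}-I)\Pi V_j\sigma\|_2\lesssim E_j+|M_j|\min(1,|v_j|).$$

Therefore

$$\sum_j\frac{(E_j')^2}{\ell_j}\lesssim1+\sum_{j<m}\frac{|M_j|^2}{\ell_j}+\sum_{j\ge m}4^{m-j}(j+1)\lesssim\Gamma .$$

For the other two terms, let $\varphi\in\{g,g_1,\dots,g_d\}$. When $j\ge m$, Equations (2) and (17) give

$$|\langle V_jT_h\sigma-V_j\sigma,\varphi\rangle|\le\|V_j\sigma\|_2\,\|U_{-v_j}\varphi-\varphi\|_2\lesssim2^{m-j}\sqrt{j+1}.$$

When $j<m$, split $V_j\sigma$ using $\Pi$. The product $\langle U_vg_i,\varphi\rangle$ is a polynomial in $v$ times $e^{-|v|^2/2}$, so it is $O(1/|v|)$. Hence

$$|\langle V_jT_h\sigma,\varphi\rangle|\lesssim E_j+|M_j|/|v_j|\lesssim E_j+2^{j-m}\sqrt m .$$

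Summing these two estimates over $j$ and using (16), we obtain

$$\sum_{j<m}\big(|A_j'|+|M_j'|\big)+\sum_{j\ge m}\big(|A'_j-A_j|+|M'_j-M_j|\big)\lesssim\sqrt\Gamma. \tag{18}$$

Since $\Pi g=0$, we have $|A_j|\le E_j$. So (16) and (18) give $|\sum_jA_j'-\sum_jA_j|\lesssim\sqrt\Gamma$, and hence $|\sum_jA'_j|\lesssim\sqrt\Gamma$. The $BV$ norm of a sequence is at most twice its $\ell^1$ norm, so (17) and (18) give $\|M'-M\|_{BV}\lesssim\sqrt\Gamma$. By (4), $N(M')\lesssim\sqrt\Gamma$. This bounds all three terms of (6). ∎

**Proof of Remark 11.** Choose integers $m_i\to\infty$ with $2^i=o(\log\log m_i)$. In (6), replace $\ell_j$ by $1$ and $N(M)^2$ by

$$\sum_{j\ge0}|M_j-M_{j-1}|^2+\sum_{i\ge1}\frac{2^{-i}}{m_i}\sum_{j<m_i}|M_j|^2 .$$

Inequalities (4) still hold, because $|M_j|\le\|M\|_{BV}$. Hence so do the metrization argument and (17). For every $m\le m_i$, the bounds (16) hold with $\Gamma=2^i(m_i+1)$. The rest of the preceding proof uses $\Gamma$ only through (16). Therefore $D_k(2^{m_i})^2\lesssim2^im_i=o(\rho_1(2^{m_i})^2)$. ∎

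#### 5.2.4 Proof of Proposition 12

**Metrization.** We have $|r_n(t)|\lesssim\min(|t|^n,|t|^{n+1})$ and $n<\beta<n+1$. So the map sending $x$ to the function $\xi\mapsto r_n(x\cdot\xi)$ is continuous into $L^2(|\xi|^{-d-2\beta}d\xi)$, regarded as a real Hilbert space. Its norm is a constant times $|x|^\beta$. Lemma 2 applies with $f(x)=|x|^\alpha$. Each term of (7) is rotation invariant.

**Reduction to short translations.** The Gaussian term is translation invariant, so we only consider $\|\sigma\|_*^2=\|\sigma\|_k^2-\|\sigma\|_G^2$. Let $S_t\sigma$ be the image of $\sigma$ under $x\mapsto tx$. The seminorms that make up $\|\cdot\|_*$ are homogeneous under $S_t$, with degrees $1,\dots,n$, $\beta$ and $\alpha$. For $t\ge1$, it follows that

$$\|S_t\sigma\|_*\le t^\alpha\|\sigma\|_*,\qquad\|S_{1/t}\sigma\|_*\le t^{-1}\|\sigma\|_* .$$

Since $T_h=S_RT_{h/R}S_{1/R}$, it suffices to prove that $\|T_h\sigma\|_*\lesssim\|\sigma\|_*$ for $|h|\le1$.

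**Short translations.** For each multi-index $a$ with $1\le|a|\le n$, fix a finitely supported signed measure $\nu_a$ such that $\int x^bd\nu_a=\mathbf 1_{\{a=b\}}$ for all $0\le|b|\le n$. Such measures exist because the monomials are linearly independent. Put

$$\nu=\sum_a\Big(\int x^ad\sigma\Big)\nu_a,\qquad\sigma_0=\sigma-\nu .$$

The coefficients are bounded by $\|\sigma\|_*$. Hence $\|T_h\nu\|_*\lesssim\|\sigma\|_*$ uniformly for $|h|\le1$, and $\|\sigma_0\|_*\lesssim\|\sigma\|_*$.

Both $\sigma_0$ and $T_h\sigma_0$ annihilate the polynomials of degree at most $n$. For both measures, the second term of (7) therefore vanishes and the third equals

$$\mathcal E=\int|\hat\sigma_0(\xi)|^2\,|\xi|^{-d-2\beta}d\xi .$$

It remains to show that

$$\Big|\int\big(|x+h|^\alpha-|x|^\alpha\big)\sigma_0(dx)\Big|\lesssim\sqrt{\mathcal E}. \tag{19}$$

If $\alpha$ is an even integer, the integrand is a polynomial of degree at most $n$, and the left-hand side is zero.

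Otherwise, let $2p$ be the largest even integer not exceeding $n$, so that $2p<\alpha<2p+2$. The function $\operatorname{Re}r_n$ is a Taylor remainder of the cosine. It has constant sign and is $O(\min(|t|^{2p},|t|^{2p+2}))$. By scaling and rotation invariance,

$$\int\operatorname{Re}r_n(x\cdot\xi)\,|\xi|^{-d-\alpha}d\xi=c\,|x|^\alpha,\qquad c\ne0,$$

with absolute convergence. Integrate this identity against $\sigma_0$ and against $T_h\sigma_0$, and apply Fubini's theorem. The left-hand side of (19) becomes

$$\frac1{|c|}\Big|\int\operatorname{Re}\big((e^{ih\cdot\xi}-1)\hat\sigma_0(\xi)\big)\frac{d\xi}{|\xi|^{d+\alpha}}\Big|\lesssim\sqrt{\mathcal E}\,\Big(\int\frac{\min(1,|\xi|^2)}{|\xi|^{d+2(\alpha-\beta)}}d\xi\Big)^{1/2}.$$

The last integral is finite because $0<\alpha-\beta<1$. This proves (19). ∎

## References

H. Kanagawa, A. Barp, A. Gretton, and L. Mackey. Controlling moments with kernel Stein discrepancies. arXiv:2211.05408, 2022.

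S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34:43–68, 1970.

C. Letrouit and Q. Mérigot. Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029, 2026.

G. Matheron. The intrinsic random functions and their applications. *Advances in Applied Probability*, 5(3):439–468, 1973.

D. Menchoff. Sur les séries de fonctions orthogonales. *Fundamenta Mathematicae*, 4:82–105, 1923.

T. Modeste and C. Dombry. Characterization of translation invariant MMD on $\mathbb R^d$ and connections with Wasserstein distances. *Journal of Machine Learning Research*, 25:1–39, 2024.

H. Rademacher. Einige Sätze über Reihen von allgemeinen Orthogonalfunktionen. *Mathematische Annalen*, 87:112–138, 1922.

M. Rosenzweig, D. Slepčev, and L. Wang. Wasserstein gradient flows of Maximum Mean Discrepancy with energy kernels. arXiv:2608.01182, 2026.

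C.-J. Simon-Gabriel, A. Barp, B. Schölkopf, and L. Mackey. Metrizing weak convergence with maximum mean discrepancies. *Journal of Machine Learning Research*, 24(184):1–20, 2023.

B. Sz.-Nagy. On uniformly bounded linear transformations in Hilbert space. *Acta Scientiarum Mathematicarum (Szeged)*, 11:152–157, 1947.

T. Vayer and R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *Journal of Machine Learning Research*, 24(149):1–51, 2023.

C. Villani. *Topics in Optimal Transportation*. Graduate Studies in Mathematics 58, American Mathematical Society, 2003.
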